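# Convergence rate estimates for penalty methods in the mean

Claude

*Autonomous unpublished manuscript*

**Abstract**
Known estimates of the distance from a solution of the quadratic penalty subproblem to a solution of the original problem rely on sufficient optimality conditions, and their constants blow up near degenerate problems. We ask what remains of these estimates when the constraints are fixed and the distance is averaged over bounded linear perturbations of the objective function. We consider global solutions on a cube, any twice continuously differentiable objective, and constraints satisfying a Lipschitzian error bound. No convexity or second-order conditions are assumed. With $c$ the penalty parameter, the mean distance is $O(c^{-1+1/k})$ if the constraints are $k\ge2$ times continuously differentiable, and $O(1/c)$ if they are analytic. The exponent is sharp for every $k$, and the rate $O(1/c)$ can fail for infinitely differentiable constraints, even in convex problems satisfying the Slater condition. If the feasible set lies in the interior of the cube and the linear independence constraint qualification holds at all its points, two continuous derivatives suffice for the mean rate $O(1/c)$, both primal and dual. The general primal estimates are proved for power penalties and Hölderian error bounds.

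**Keywords** Penalty function · Convergence rate · Random linear perturbation · Error bound · Optimal value function · O-minimal structure

**Mathematics Subject Classification** 90C30 · 90C31 · 65K05

## 1 Introduction

Moving constraints into the objective function by means of a penalty is one of the oldest ideas in nonlinear programming. Its basic theory can be found in [4, 9].

We consider the problem
$$\text{minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le0,\ x\in B,\tag{1.1}$$
where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ are continuous, and $B$ is a cube. The constraint $x\in B$ is never penalized. It ensures that solutions exist, and it can also serve to isolate a local solution. The feasible set $D$ of (1.1) is assumed nonempty. Fix $p\in[1,\infty]$ and $q>0$, and set
$$r(x)=\|(h(x),\max\{0,g(x)\})\|_p,\qquad \psi(x)=(r(x))^q.\tag{1.2}$$
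The power penalty method approximates a solution $\bar x$ of (1.1) by solutions $x_c$ of
$$\text{minimize } f(x)+c\psi(x)\ \text{ subject to }\ x\in B,\tag{1.3}$$
with $c\to+\infty$. The quadratic penalty corresponds to $p=q=2$.

Two kinds of rate estimates are available for this method. The first kind concerns the distance from $x_c$ to a solution $\bar x\in\operatorname{int}B$. For the quadratic penalty, the estimate
$$x_c-\bar x=O(1/c)\tag{1.4}$$
goes back to [3, 15]. Its classical assumptions are the linear independence constraint qualification (LICQ), strict complementarity, and the second-order sufficient condition (SOSC). Izmailov and Solodov [12] proved that the strict Mangasarian–Fromovitz constraint qualification and SOSC are enough. Under these assumptions they obtained, for every $q>1$,
$$x_c-\bar x=O\big(c^{-1/(q-1)}\big),\tag{1.5}$$
and the same rate for the multiplier estimates when $p=q$. Under the usual Mangasarian–Fromovitz constraint qualification (MFCQ) and SOSC, the quadratic penalty may converge as slowly as $c^{-1/2}$; see [2] and the discussion in [12, Section 1].

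The second kind concerns objective values, and it needs much less (see, e.g., [11]). Suppose that the constraints satisfy the error bound
$$\operatorname{dist}(x,D)\le\kappa\,(r(x))^\gamma\quad\forall\,x\in B,\tag{1.6}$$
with $\kappa>0$ and $\gamma\in(0,1]$, and that $q>\gamma$. Then, for any Lipschitz-continuous $f$, the optimal values of (1.1) and (1.3) differ by $O(\omega)$, where
$$\omega=\omega(c)=c^{-\gamma/(q-\gamma)}.\tag{1.7}$$
For $\gamma=1$ this is precisely the rate in (1.5).

The two kinds of estimates thus give the same rate under very different assumptions. It is natural to ask whether the additional assumptions of the first kind are still needed *on average*. To make this precise, keep the constraints fixed and replace $f$ by
$$F_v(x)=f(x)-\langle v,x\rangle,$$
where $v$ ranges over a cube $V\subset\mathbb R^n$. Let $\bar x(v)$ and $x_c(v)$ be global solutions of the corresponding problems (1.1) and (1.3). They are unique for almost every $v$. We study the mean error
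$$E(c)=\int_V\|x_c(v)-\bar x(v)\|\,dv.\tag{1.8}$$
Up to a constant factor, $E(c)$ bounds the expected error for any random $v$ with a bounded density supported in $V$.

The answer turns out to depend on derivatives of the constraints of order higher than two, which play no role in (1.4) and (1.5). Assuming (1.6) and $f\in C^2$, we show that
$$E(c)=O\big(\omega^{\max\{1/2,\ 1-1/(k\gamma)\}}\big)\ \text{ if } h,g\in C^k,\qquad E(c)=O(\omega)\ \text{ if } h,g \text{ are analytic}.\tag{1.9}$$
So for analytic constraints, the distance converges in the mean as fast as the optimal value. This requires no constraint qualification and no second-order condition. The exponents in (1.9) cannot be improved when $1/\gamma$ is an integer and $p<\infty$. We also show that if $D\subset\operatorname{int}B$, LICQ holds everywhere on $D$, and $q>1$, then the primal and dual estimates of [12] hold in the mean for all $C^2$ data.

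We are not aware of earlier estimates of (1.8), but three lines of work are related.

First, the classical assumptions are generic. This was shown in [18] for smooth problems in which both the objective function and the right-hand sides of the constraints are perturbed, and in [8] for semialgebraic problems. Such results concern each nonexceptional $v$ separately, and do not say whether the constant in (1.4) is integrable in $v$. In Example 5.2 it is not, although the classical assumptions hold almost everywhere in the region of integration.

Second, in online learning, Agarwal, Gonen and Hazan [1] and Suggala and Netrapalli [19] used a random linear term to stabilize global minimizers. They bound the expected displacement in terms of the Lipschitz constant of a change in the objective function, the feasible set being fixed. Passing from (1.1) to (1.3) is not a small change in this sense, but a version of their argument is used in Section 4.

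Third, solutions are gradients of convex optimal value functions, and closeness of convex functions implies closeness of their gradients in the mean (see [5] for an inequality of this type). This gives the exponent $1/2$ in (1.9). Going beyond it is the main task of the paper. To that end we borrow Yomdin's idea of approximating smooth data by polynomials on small cubes and then using uniform bounds from tame geometry [20].

The paper proceeds as follows. Section 2 collects the facts on optimal value functions and definable families that we need. Section 3 proves (1.9), and Section 4 treats the case of LICQ. Section 5 contains examples showing that the estimates are sharp. Section 6 lists some limitations and open questions.

Our notation is as follows. A cube is closed unless stated otherwise, has nonempty interior, and has edges parallel to the coordinate vectors $e_1,\ldots,e_n$. The norm $\|\cdot\|$ is Euclidean. The gradient and the Hessian of $u$ are $u'$ and $u''$, and $\partial u$ is its subdifferential. The letter $C$ stands for positive constants that may change from line to line but never depend on $c$ or $v$.

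## 2 Preliminaries

We first recall when (1.6) is available. It holds with $\gamma=1$ if $h$ and $g$ are affine [10]. By [16] and compactness, it also holds with $\gamma=1$ if $h,g\in C^1$, $D\subset\operatorname{int}B$, and MFCQ holds at every point of $D$. If $h$ and $g$ are real-analytic near $B$, then (1.6) always holds with some $\gamma$, by the Łojasiewicz inequality [13].

Let $\mathcal C$ be the class of convex functions $u:\mathbb R^n\to\mathbb R$ whose subgradients all lie in $B$. Equivalently, $u'\in B$ almost everywhere. We use the following standard facts [17, Sections 24 and 25].

- Functions in $\mathcal C$ have a common Lipschitz constant and are differentiable almost everywhere.
- The class $\mathcal C$ is closed under finite maxima, convex combinations, and mollification.
- If convex functions converge pointwise on an open convex set, then their gradients converge at every point of this set where they and their limit are differentiable.
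- If $X\subset B$ is nonempty and compact and $\pi$ is continuous on $X$, then $v\mapsto\max_{x\in X}\{\langle v,x\rangle-\pi(x)\}$ belongs to $\mathcal C$, and every maximizer is a subgradient.

In particular, the functions
$$u_c(v)=\max_{x\in B}\{-F_v(x)-c\psi(x)\},\qquad u_\infty(v)=\max_{x\in D}\{-F_v(x)\}\tag{2.1}$$
belong to $\mathcal C$. For almost every $v$ we have $x_c(v)=u_c'(v)$ and $\bar x(v)=u_\infty'(v)$. Hence
$$E(c)=\int_V\|u_c'(v)-u_\infty'(v)\|\,dv.\tag{2.2}$$

The next lemma is a form of the exact penalization principle. It contains the value estimate mentioned in Section 1. It also shows that the penalty can be truncated so that its modulus of continuity does not depend on $c$.

**Lemma 2.1** *Let (1.6) hold with $q>\gamma$, and let $L>0$ be a Lipschitz constant of $F_v$ on $B$ for all $v\in V$. Fix $M>\kappa L$, and for $t\ge0$ set*
$$\theta_c(t)=\min\{ct^q,\ Mt^\gamma\},\qquad\theta_\infty(t)=Mt^\gamma.$$
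*Then for all $c\in(0,\infty]$, $v\in V$ and $t,\tilde t\ge0$,*
$$u_c(v)=\max_{x\in B}\{-F_v(x)-\theta_c(r(x))\},\qquad |\theta_c(t)-\theta_c(\tilde t)|\le\frac{Mq}{\gamma}|t-\tilde t|^\gamma.\tag{2.3}$$
*Moreover, for all $c\in(0,\infty)$ and $v\in V$,*
$$(r(x_c(v)))^\gamma\le C\omega,\qquad 0\le u_c(v)-u_\infty(v)\le C\omega.\tag{2.4}$$

*Proof* Projecting onto $D$ and using (1.6), we get
$$-F_v(x)\le u_\infty(v)+\kappa L(r(x))^\gamma\quad\forall\,x\in B.\tag{2.5}$$
Let $x$ attain the maximum in (2.3). This maximum is at least $u_\infty(v)$, so (2.5) gives $\theta_c(r(x))\le\kappa L(r(x))^\gamma$. If $c=\infty$, it follows that $x\in D$. If $c<\infty$, it follows that $\theta_c(r(x))=c\psi(x)$, while $\theta_c(r(\cdot))\le c\psi(\cdot)$ everywhere. In both cases we obtain the equality in (2.3).

As a function of $s=t^\gamma$, $\theta_c$ is Lipschitz-continuous with constant $Mq/\gamma$. This gives the inequality in (2.3).

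Finally, $u_c(v)\ge u_\infty(v)$ and (2.5) imply $c\,(r(x_c(v)))^q\le\kappa L(r(x_c(v)))^\gamma$, which yields the first estimate in (2.4). The second follows from the first and (2.5). □

We shall also need to locate feasible points that are nearly optimal. For $t>0$, define
$$\Delta_t(v)=\sum_{i=1}^n\big(u_\infty(v+te_i)-2u_\infty(v)+u_\infty(v-te_i)\big).$$

**Lemma 2.2** *For all $t>0$, $v\in V$ and $x\in D$,*
$$t\|x-\bar x(v)\|\le n\big(F_v(x)-F_v(\bar x(v))\big)+\Delta_t(v).$$
*Moreover, $\int_V\Delta_t(v)\,dv\le Ct^2$, with $C$ depending only on $B$ and $V$.*

*Proof* Put $\varepsilon=F_v(x)-F_v(\bar x(v))$. By (2.1),
$$u_\infty(v\pm te_i)\ge u_\infty(v)-\varepsilon\pm tx_i,\qquad u_\infty(v\mp te_i)\ge u_\infty(v)\mp t\bar x_i(v).$$
Adding these inequalities shows that the $i$th term of $\Delta_t(v)$ is at least $t|x_i-\bar x_i(v)|-\varepsilon$. Summation over $i$ proves the first assertion.

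Along a line parallel to $e_i$, the $i$th term has the form $d(s+t)-d(s)$, where $d$ is a backward difference of $u_\infty$ with step $t$, so that $|d|\le Ct$. Its integral over $[a,b]$ equals $\int_b^{b+t}d-\int_a^{a+t}d\le Ct^2$. Fubini's theorem completes the proof. □

The last tool comes from tame geometry. We call a set or a function *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [6, 7]. Semialgebraic functions and real powers are definable. So is the restriction to a cube of a function analytic near that cube. Definability is preserved by composition and by maximization over a definable family of sets. The monotonicity theorem and the uniform bound on fibers [7, Section 4] give the following.

**Proposition 2.1** *Let $P\subset\mathbb R^d$, let $\phi:P\times\mathbb R\to\mathbb R$ be definable, and let $\phi(\pi,\cdot)$ be Lipschitz-continuous for each $\pi\in P$.*

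*Then there exists $N_0$ such that, for every $\pi\in P$, the real line splits into at most $N_0$ intervals on which $\phi(\pi,\cdot)$ is monotone. Consequently, for every $\pi\in P$ and every bounded interval $I$,*
$$\int_I\Big|\frac{\partial\phi}{\partial t}(\pi,t)\Big|\,dt\le2N_0\sup_{t\in I}|\phi(\pi,t)|.$$

## 3 General primal estimates in the mean

The analysis has two parts. We first show that it suffices to consider one quadratic objective function. This is why $f$ needs only two derivatives, however smooth the constraints are. We then estimate (2.2) by counting oscillations along lines.

For $K>0$, let $U_c$ and $U_\infty$ be the functions (2.1) with $f(x)$ replaced by $K\|x\|^2/2$. The change of variables in the next proof is a variant of Minty's parametrization of a monotone graph [14].

**Lemma 3.1** *Let $f$ be twice continuously differentiable near $B$.*

*Then there exist $K>0$, a cube $W$, and $C>0$, depending only on $B$, $V$, and bounds for $f'$ and $f''$ on $B$, such that for all $c>0$*
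$$\int_V\|u_c'-u_\infty'\|\,dv\le C\int_W\|U_c'-U_\infty'\|\,dw.$$

*Proof* Choose $K$ so that $\chi(x)=K\|x\|^2/2-f(x)$ has Hessian at least the identity on $B$. Then
$$\chi(x)\ge\chi(y)+\langle\chi'(y),x-y\rangle+\tfrac12\|x-y\|^2\quad\forall\,x,y\in B.\tag{3.1}$$
Let $\Lambda$ be a Lipschitz constant of $\chi'$ on $B$, and let $W$ be a cube containing $V+\chi'(B)$. Put $\delta=U_c-U_\infty$. For $s\in[0,1]$, set $U^s=U_\infty+s\delta\in\mathcal C$ and
$$u^s(v)=\max_{y\in B}\big\{U^s(v+\chi'(y))+\chi(y)-\langle\chi'(y),y\rangle\big\}.\tag{3.2}$$
By (3.1), $\chi(x)=\max_{y\in B}\{\chi(y)+\langle\chi'(y),x-y\rangle\}$ on $B$. Interchanging the two maxima therefore gives $u^0=u_\infty$ and $u^1=u_c$. Each $u^s$ is convex, and $u^s(v)$ is locally Lipschitz-continuous in $(s,v)$.

We claim that any maximizer $y$ in (3.2) belongs to $\partial u^s(v)$. Take any $x\in\partial U^s(v+\chi'(y))\subset B$. By the subgradient inequality and (3.1), the expression maximized in (3.2), evaluated at $x$, is at least
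$$U^s(v+\chi'(y))+\chi(x)-\langle\chi'(y),x\rangle\ge u^s(v)+\tfrac12\|x-y\|^2.$$
Hence $x=y$, that is, $y\in\partial U^s(v+\chi'(y))$. Using this $y$ in (3.2) at another point $\tilde v$ gives $u^s(\tilde v)\ge u^s(v)+\langle y,\tilde v-v\rangle$, which proves the claim. In particular, $u^s\in\mathcal C$.

By Rademacher's theorem, $u^s(v)$ is differentiable at almost every $(s,v)$. At such a point $y=(u^s)'(v)$. Moreover, the function $\tilde s\mapsto u^{\tilde s}(v)$ has an affine minorant with slope $\delta(v+\chi'(y))$ that is exact at $s$, so this slope is its derivative at $s$. Therefore, for almost every $v$,
$$u_c(v)-u_\infty(v)=\int_0^1\delta\big(v+\chi'((u^s)'(v))\big)\,ds.\tag{3.3}$$

Let $\zeta:\mathbb R^n\to\mathbb R^n$ be a $C^1$ mapping with support in $\operatorname{int}V$ and $\|\zeta\|\le1$. We next show that for every $u\in\mathcal C$,
$$\Big|\int_V\delta\big(v+\chi'(u'(v))\big)\operatorname{div}\zeta(v)\,dv\Big|\le(1+\Lambda)^{n-1}\int_W\|\delta'\|\,dw.\tag{3.4}$$
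By mollification and dominated convergence, we may assume that $u$ is smooth. Then $Z(v)=v+\chi'(u'(v))$ is a $C^1$ mapping. Take any $v,\tilde v$, and put $x=u'(v)$ and $\tilde x=u'(\tilde v)$. Monotonicity of $u'$ and (3.1) give
$$\langle Z(v)-Z(\tilde v),x-\tilde x\rangle\ge\|x-\tilde x\|^2.$$
Thus $\|x-\tilde x\|\le\|Z(v)-Z(\tilde v)\|$, and hence $\|v-\tilde v\|\le(1+\Lambda)\|Z(v)-Z(\tilde v)\|$.

It follows that $Z$ is a diffeomorphism onto its image, and that all singular values of $Z'(v)$ are at least $1/(1+\Lambda)$. Consequently $\|Z'(v)\|\le(1+\Lambda)^{n-1}|\det Z'(v)|$. Since $\delta$ is Lipschitz-continuous and $Z(V)\subset W$,
$$\int_V\|(\delta\circ Z)'\|\,dv\le(1+\Lambda)^{n-1}\int_V\|\delta'(Z(v))\|\,|\det Z'(v)|\,dv\le(1+\Lambda)^{n-1}\int_W\|\delta'\|\,dw.$$
Integration by parts now gives (3.4).

By (3.3) and (3.4), the quantity
$$\Big|\int_V\langle u_c'-u_\infty',\zeta\rangle\,dv\Big|=\Big|\int_V(u_c-u_\infty)\operatorname{div}\zeta\,dv\Big|$$
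does not exceed the right-hand side of (3.4). It remains to take the supremum over $\zeta$. □

The second lemma says that on a typical line, the gradient of a function in $\mathcal C$ travels a bounded distance. Fix $i\in\{1,\ldots,n\}$, and write $V$ as the union of segments $I_y$ parallel to $e_i$, indexed by the points $y$ of a face $V_i$.

**Lemma 3.2** *For every $u\in\mathcal C$ there is a measurable function $\tau:V_i\to[0,\infty]$ such that $\int_{V_i}\tau\,dy\le C$, where $C$ depends only on $B$ and $V$, and the following holds.*

*If $\tau(y)<\infty$ and $\varepsilon>0$, then $I_y$ splits into at most $1+\tau(y)/\varepsilon$ intervals (possibly single points), on each of which the values of $u'$, where it exists, form a set of diameter at most $\varepsilon$.*

*Proof* Let $u_\nu\in\mathcal C$ be a sequence of mollifications converging to $u$, and set
$$\tau(y)=\liminf_{\nu\to\infty}\int_{I_y}\|u_\nu''e_i\|.$$
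Since $u_\nu''$ is positive semidefinite, $\|u_\nu''e_i\|\le\operatorname{tr}u_\nu''$. Since $u_\nu'\in B$, the divergence theorem gives $\int_V\operatorname{tr}u_\nu''\le C$. Fatou's lemma yields the bound on $\int\tau$.

Let $v^0,\ldots,v^s$ be points of differentiability of $u$, ordered along $I_y$. Because $u_\nu'\to u'$ at these points,
$$\sum_{j=1}^s\|u'(v^j)-u'(v^{j-1})\|\le\tau(y).$$
For $v\in I_y$, let $\vartheta(v)\in[0,\tau(y)]$ be the supremum of such sums over points not beyond $v$, taken to be zero if there are none. Then $\vartheta$ is nondecreasing, and $\|u'(v)-u'(\tilde v)\|\le|\vartheta(v)-\vartheta(\tilde v)|$ at points of differentiability. The nonempty sets $\vartheta^{-1}([j\varepsilon,(j+1)\varepsilon))$, $j=0,1,\ldots$, are the required intervals. □

We can now prove the main result.

**Theorem 3.1** *Let $f$ be twice continuously differentiable near $B$, let the error bound (1.6) hold with $\gamma\in(0,1]$, let $q>\gamma$, and let $\omega$ be given by (1.7).*

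*Then the following estimates hold as $c\to+\infty$.*

*(a) $E(c)=O(\omega^{1/2})$.*

*(b) If $h$ and $g$ are $k$ times continuously differentiable near $B$, where $k>1/\gamma$, then $E(c)=O(\omega^{1-1/(k\gamma)})$.*

*(c) If the restrictions of $h$ and $g$ to $B$ are definable, in particular if $h$ and $g$ are real-analytic near $B$, then $E(c)=O(\omega)$.*

*Proof* For (a), let $\tilde x$ be a projection of $x_c(v)$ onto $D$. By (1.6) and (2.4), $\|\tilde x-x_c(v)\|\le C\omega$. Since $F_v(x_c(v))\le F_v(\bar x(v))$, we get $F_v(\tilde x)-F_v(\bar x(v))\le C\omega$. Lemma 2.2 with $t=\omega^{1/2}$ now gives the assertion.

For (b) and (c), Lemma 3.1 allows us to assume that $f(x)=K\|x\|^2/2$, after replacing $V$ by another cube. We do so from now on, and apply Lemma 2.1 to this problem.

In case (c), the restrictions of $u_c-u_\infty$ to lines parallel to $e_i$ form a definable family, parametrized by $c$ and the line. By Proposition 2.1 and (2.4), the integral of $|\partial(u_c-u_\infty)/\partial v_i|$ over each $I_y$ is at most $C\omega$. Integrating over $y$, summing over $i$, and using (2.2) proves (c).

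It remains to prove (b). In what follows, the constants do not depend on the index $j$ either.

*Step 1: polynomial models.* Let $b$ be the edge length of $B$. For $j=0,1,\ldots$, let $\mathcal Q_j$ be the subdivision of $B$ into $2^{jn}$ cubes with edge length $b2^{-j}$. For $Q\in\mathcal Q_j$, define $r_Q$ as in (1.2), with $h$ and $g$ replaced by their Taylor polynomials of degree $k-1$ at the center of $Q$. Then $|r_Q-r|\le C2^{-jk}$ on $Q$. For $c\in(0,\infty]$, set
$$u_{c,Q}(v)=\max_{x\in Q}\{-F_v(x)-\theta_c(r_Q(x))\},\qquad u_{c,j}=\max_{Q\in\mathcal Q_j}u_{c,Q}.$$
These functions belong to $\mathcal C$, and (2.3) implies
$$\sup_V|u_{c,j}-u_c|\le C2^{-jk\gamma}\quad\forall\,c\in(0,\infty].\tag{3.5}$$

*Step 2: comparison of two models.* Let $u=u_{c,j}$ and $\tilde u=u_{\tilde c,j'}$, where $c,\tilde c\in(0,\infty]$ and $j'\in\{j,j+1\}$. We claim that
$$\int_V\|u'-\tilde u'\|\,dv\le C2^j\sup_V|u-\tilde u|.\tag{3.6}$$

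Fix $i$, and let $\tau$ and $\tilde\tau$ be given by Lemma 3.2 for $u$ and $\tilde u$. For almost every $y$, both $\tau(y)$ and $\tilde\tau(y)$ are finite, and both $u$ and $\tilde u$ are differentiable almost everywhere on $I_y$. Fix such a $y$, and put $\varepsilon=b2^{-j-1}$. Superimposing the two partitions from Lemma 3.2 splits $I_y$ into at most $2+(\tau(y)+\tilde\tau(y))/\varepsilon$ intervals.

Let $I$ be one of these intervals, of positive length. The values of $u'$ on $I$ form a set of diameter at most $\varepsilon$, which meets at most $3^n$ cubes of $\mathcal Q_j$. Let $v\in I$ be a point of differentiability of $u$, and let $Q\in\mathcal Q_j$ satisfy $u(v)=u_{c,Q}(v)$. A maximizer in the definition of $u_{c,Q}(v)$ lies in $Q$ and is a subgradient of $u$ at $v$, so it equals $u'(v)$. Hence $Q$ is one of those $3^n$ cubes. Thus $u$ is the maximum of at most $3^n$ fixed functions $u_{c,Q}$ on a dense subset of $I$, and by continuity on all of $I$. The same is true of $\tilde u$.

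Consequently, $u-\tilde u$ coincides on $I$ with a member of a single definable family of Lipschitz-continuous functions of one variable. The parameters of this family are the line, the vertices of $2\cdot3^n$ cubes (repetitions allowed), the coefficients of the associated polynomials, and $c$ and $\tilde c$ (with one parameter value reserved for $\infty$). The family itself does not depend on $j$. By Proposition 2.1,
$$\int_I\Big|\frac{\partial(u-\tilde u)}{\partial v_i}\Big|\le2N_0\sup_V|u-\tilde u|.$$
Summing over the intervals, integrating over $y$, and summing over $i$ proves (3.6).

*Step 3: summation over scales.* By (3.5) and (3.6), for every $c\in(0,\infty]$,
$$\int_V\|u_{c,j}'-u_{c,j+1}'\|\,dv\le C2^{j(1-k\gamma)}.$$
By (3.5), $u_{c,j}'\to u_c'$ almost everywhere on $V$ as $j\to\infty$, and these gradients are uniformly bounded. Since $k\gamma>1$, summing the geometric series gives, for every $J\ge0$,
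$$\int_V\|u_{c,J}'-u_c'\|\,dv\le C2^{J(1-k\gamma)}.\tag{3.7}$$
On the other hand, for finite $c$, estimates (2.4), (3.5) and (3.6) give
$$\int_V\|u_{c,J}'-u_{\infty,J}'\|\,dv\le C2^J\big(\omega+2^{-Jk\gamma}\big).$$
Combining this with (3.7) for $c$ and for $\infty$, we obtain
$$E(c)\le C\big(2^J\omega+2^{J(1-k\gamma)}\big).$$
For $\omega\le1$, take the least $J\ge0$ with $2^{-Jk\gamma}\le\omega$. Then $2^J\le2\omega^{-1/(k\gamma)}$, and (b) follows. □

**Remark 3.1** The constants in Theorem 3.1 depend on $f$ only through bounds for $f'$ and $f''$ on $B$. Also, by Markov's inequality, the set of $v\in V$ with $\|x_c(v)-\bar x(v)\|>t$ has measure at most $E(c)/t$. Thus the theorem gives confidence bounds for each fixed large $c$.

## 4 Primal and dual estimates under linear independence

We now assume that LICQ holds at every $x\in D$. This means that the gradients of the components of $h$ and of the active components of $g$ are linearly independent. In this case two derivatives of the constraints suffice for the full rate.

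If $D\subset\operatorname{int}B$, then $\bar x(v)$ has a unique Lagrange multiplier $(\bar\lambda(v),\bar\mu(v))$. For $p=q>1$, its usual estimate (see [12, Lemma 4.1]) has the components
$$(\lambda_c(v))_j=qc\,|h_j(x_c(v))|^{q-1}\operatorname{sgn}h_j(x_c(v)),\qquad(\mu_c(v))_i=qc\,(\max\{0,g_i(x_c(v))\})^{q-1}.\tag{4.1}$$

**Theorem 4.1** *Let $f$, $h$ and $g$ be twice continuously differentiable near $B$. Assume that $D\subset\operatorname{int}B$, that LICQ holds at every point of $D$, and that $q>1$.*

*Then $E(c)=O(c^{-1/(q-1)})$ as $c\to+\infty$. If $p=q$, then also*
$$\int_V\|(\lambda_c(v)-\bar\lambda(v),\ \mu_c(v)-\bar\mu(v))\|\,dv=O\big(c^{-1/(q-1)}\big).\tag{4.2}$$

*Proof* The error bound (1.6) holds with $\gamma=1$, so $\omega=c^{-1/(q-1)}$.

Let $\hat x\in D$, and let $A$ be the set of inequality constraints active at $\hat x$. By LICQ, there is a matrix $H$ such that
$$\Phi(x)=(h(x),\ g_A(x),\ H(x-\hat x))$$
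is a $C^2$ diffeomorphism of a neighborhood $\mathcal O\subset\operatorname{int}B$ of $\hat x$ onto an open cube $\Omega$ centered at $0$. Shrinking $\Omega$, we may assume that $\Phi$, $\Phi^{-1}$ and $(\Phi^{-1})'$ are Lipschitz-continuous, and that $g_i<0$ on $\mathcal O$ for $i\notin A$. Finitely many of the sets $\Phi^{-1}(\Omega/4)$ cover $D$. Hence there is $\eta>0$ such that any $\bar x\in D$ and any $x$ with $\|x-\bar x\|\le\eta$ both lie in $\Phi^{-1}(\Omega/2)$ for one of these finitely many charts.

Write $x=x_c(v)$ and $\bar x=\bar x(v)$. We claim that, for all large $c$ and all $v\in V$, there is $\tilde x\in D$ with
$$\|\tilde x-x\|\le C_0\omega,\qquad F_v(\tilde x)-F_v(\bar x)\le C_0\omega\|\tilde x-\bar x\|,\tag{4.3}$$
where $C_0$ does not depend on $c$ or $v$.

If $\|x-\bar x\|>\eta$, let $\tilde x$ be a projection of $x$ onto $D$. As in the proof of Theorem 3.1(a), both $\|\tilde x-x\|$ and $F_v(\tilde x)-F_v(\bar x)$ are at most $C\omega$. Since $\|\tilde x-\bar x\|\ge\eta/2$ for large $c$, (4.3) follows.

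If $\|x-\bar x\|\le\eta$, take a chart as above, and put
$$\xi=\Phi(x),\qquad\bar\xi=\Phi(\bar x),\qquad d=(h(x),\ \max\{0,g_A(x)\},\ 0),\qquad G=F_v\circ\Phi^{-1}.$$
Then $\xi-d$ and $\bar\xi+d$ belong to $\Omega$, and $\|d\|\le C\omega$ by (2.4). The point $\tilde x=\Phi^{-1}(\xi-d)$ belongs to $D$ and satisfies the first estimate in (4.3).

The point $\Phi^{-1}(\bar\xi+d)$ violates each constraint by no more than $x$ does. Optimality of $x$ in the penalty subproblem therefore gives $G(\xi)\le G(\bar\xi+d)$; this is the observation of [2] stated in [12, Lemma 3.1]. The gradient $G'$ is Lipschitz-continuous on $\Omega$, uniformly in $v\in V$. Hence
$$\begin{aligned}F_v(\tilde x)-F_v(\bar x)&\le\big(G(\bar\xi+d)-G(\bar\xi)\big)-\big(G(\xi)-G(\xi-d)\big)\\&=\int_0^1\langle G'(\bar\xi+td)-G'(\xi-d+td),\ d\rangle\,dt\\&\le C\|d\|\,\|\xi-d-\bar\xi\|\le C\omega\|\tilde x-\bar x\|.\end{aligned}$$
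This proves (4.3).

We conclude by an argument in the spirit of [1, 19]. Lemma 2.2 with $t=2nC_0\omega$, together with (4.3), gives $\|\tilde x-\bar x\|\le2\Delta_t(v)/t$. Thus
$$\|x-\bar x\|\le C_0\omega+2\Delta_t(v)/t,$$
and integration over $V$ yields $E(c)=O(\omega)$.

Now let $p=q$. If $\|x-\bar x\|\le\eta$, then $x\in\operatorname{int}B$, and the components of $\mu_c(v)$ and $\bar\mu(v)$ outside $A$ vanish. In the chart, the stationarity conditions for $x$ and $\bar x$ read
$$G'(\xi)=-(\lambda_c(v),(\mu_c(v))_A,0),\qquad G'(\bar\xi)=-(\bar\lambda(v),(\bar\mu(v))_A,0).$$
So the integrand in (4.2) is at most $C\|x-\bar x\|$. The second equality also shows that the multipliers are bounded uniformly in $v\in V$. The estimates (4.1) are uniformly bounded too, by (2.4) and the identity $c\,\omega^{q-1}=1$. Hence the integrand is at most $C\|x-\bar x\|$ when $\|x-\bar x\|>\eta$ as well, and (4.2) follows from the primal estimate. □

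## 5 Illustrating examples

The first two examples show that the exponents in Theorem 3.1 are sharp when $1/\gamma$ is an integer and $p<\infty$.

**Example 5.1** Let $n=l=1$, $m=0$, $B=V=[-1,1]$, $f=0$, and $h(x)=x^N$ with an integer $N\ge1$. Then $D=\{0\}$, and (1.6) holds with $\gamma=1/N$. For $q>1/N$ we have $\omega=c^{-1/(Nq-1)}$. For large $c$,
$$|x_c(v)|=\big(|v|/(Nqc)\big)^{1/(Nq-1)}.$$
Hence $E(c)$ is exactly of order $\omega$, as in Theorem 3.1(c).

**Example 5.2** Let $N\ge1$ be an integer, $q>1/N$, $p<\infty$, $n=2$, $l=0$, $m=3$, $B=V=[-2,2]^2$, and $f=0$. With $z=x_1^2/2-x_2$, set
$$g(x)=\big(z^N,\ z^N-a(x_1),\ x_2-1\big),$$
where the function $a\ge0$ will be chosen below. The second constraint is redundant.

The set $D\subset\operatorname{int}B$ is described by $x_2\le1$ together with $z\le0$ (for odd $N$) or $z=0$ (for even $N$). This description satisfies LICQ on $D$, and its Lipschitzian error bound implies (1.6) for $g$ with $\gamma=1/N$. Thus $\omega=c^{-1/(Nq-1)}$.

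Consider $v=(\beta,-\alpha)$ with $\alpha\in[1,2]$ and $\beta\in[0,\alpha]$, and put $t=\beta/\alpha$. Then
$$\langle v,x\rangle=\frac{\beta^2}{2\alpha}-\frac\alpha2(x_1-t)^2+\alpha z.$$
Hence $\bar x(v)=(t,t^2/2)$, and
$$u_c(v)-u_\infty(v)=\max_{x\in B}\Big\{-\frac\alpha2(x_1-t)^2+\alpha z-c\psi(x)\Big\}.\tag{5.1}$$
Define
$$\Gamma_1=\max_{s\ge0}\{\alpha s-cs^{Nq}\},\qquad\Gamma_2=\max_{s\ge0}\{\alpha s-2^{q/p}cs^{Nq}\}.$$
The first maximum is attained at $s_c=(\alpha/(Nqc))^{1/(Nq-1)}$. We have $\Gamma_1=(1-1/(Nq))\alpha s_c$ and $\Gamma_2=2^{-q/(p(Nq-1))}\Gamma_1$. Therefore $s_c\le C\omega$ and $\Gamma_1-\Gamma_2\ge\omega/C$, uniformly in $\alpha$. For large $c$, we have the following two bounds.

(i) *If $a(t)\ge s_c^N$, then (5.1) is at least $\Gamma_1$.* To see this, take $x_1=t$ and $z=s_c$.

(ii) *If $a(x_1)\le((x_1-t)^2/2)^N$ for all $x_1$, then (5.1) is at most $\Gamma_2$.* Indeed, put $\sigma=(a(x_1))^{1/N}$. The expression in (5.1) is at most $\alpha(z-\sigma)-c\psi(x)$, which is nonpositive if $z\le\sigma$. If $z>\sigma$, then $z^N\ge z^N-\sigma^N\ge(z-\sigma)^N$. Hence $\psi(x)\ge2^{q/p}(z-\sigma)^{Nq}$, and the expression is at most $\Gamma_2$.

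We now choose $a$ so that these two cases alternate many times. Let $\ell_j$, $j\ge1$, be proportional to $1/(j\log^2(j+1))$, with sum $1$. Put $t_1=0$ and $t_{j+1}=t_j+\ell_j$. Take a function $\varrho\in C^\infty(\mathbb R)$ that is positive on $(0,1)$ and zero elsewhere, and set
$$a(t)=\varepsilon\sum_{j\ge1}\varepsilon_j\,\varrho\big((t-t_j)/\ell_j\big),$$
where $\varepsilon>0$ and $\varepsilon_j>0$.

Suppose that $k\ge2N$ and $\varepsilon_j/\ell_j^k\to0$. Then $a\in C^k$, and $a$ vanishes at each $t_j$ together with its derivatives up to order $k$. Fix $\varepsilon$ so small that $|a^{(2N)}|\le1$. By Taylor's formula and $(2N)!\ge2^N$, case (ii) applies at every $t=t_j$. Case (i) applies at $t=t_j+\ell_j/2$ whenever $\varepsilon_j\ge C\omega^N$.

For each such $j$, and with $\alpha$ fixed, $u_c-u_\infty$ increases by at least $\Gamma_1-\Gamma_2$ as $\beta$ runs from $\alpha t_j$ to $\alpha(t_j+\ell_j/2)$. Integrating $|\partial(u_c-u_\infty)/\partial\beta|$ over $\beta$ and $\alpha$, we obtain from (2.2) that
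$$E(c)\ge\frac\omega C\,\#\{j\mid\varepsilon_j\ge C\omega^N\}.$$
The choice $\varepsilon_j=(j\log^3(j+1))^{-k}$ gives $C^k$ constraints for which
$$E(c)\ge\frac{\omega^{1-1/(k\gamma)}}{C\log^3c}\tag{5.2}$$
for all large $c$. Thus the exponent in Theorem 3.1(b) is optimal for $k\ge2/\gamma$. The example with $k=2/\gamma$ shows that the exponent $1/2$ in (a) is optimal for $k\le2/\gamma$.

The choice $\varepsilon_j=\exp(-j)$ gives $C^\infty$ constraints with $E(c)\ge\omega\log c/C$. So analyticity in (c) cannot be replaced by infinite differentiability.

For $N=1$, the objective function is linear, the constraints are convex (since $|a''|\le1$), and the Slater condition holds. Moreover, if $t\in(0,1)$ is not one of the points $t_j$, then only the first constraint is active at $\bar x(v)$, and LICQ, strict complementarity and SOSC all hold. For the quadratic penalty, (1.4) is thus valid for almost every $v$ in the region over which we integrated. Nevertheless, with $k=2$, the mean error is at least $c^{-1/2}/(C\log^3c)$. In particular, LICQ cannot be replaced by MFCQ in Theorem 4.1.

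The next example shows that Theorem 3.1(c) has no dual counterpart.

**Example 5.3** In Example 5.2, take $N=1$, $p=q=2$, and $a(t)=\varepsilon t^{2j}$, with an integer $j\ge1$ and $\varepsilon>0$ so small that $a''\le1/2$ on $[-2,2]$. The constraints are polynomial, are convex on $B$, and satisfy the Slater condition. By Theorem 3.1(c), $E(c)=O(1/c)$.

Let $\alpha\in[1,2]$ and $\beta\in(0,1]$. The unique multiplier is $\bar\mu(v)=(\alpha,0,0)$. By compactness, $x=x_c(v)$ converges to $\bar x(v)$ uniformly for these $v$. So for large $c$ we have $x\in\operatorname{int}B$ and $x_2<1$. With $\mu=\mu_c(v)$, stationarity and (4.1) give
$$\mu_1+\mu_2=\alpha,\qquad\alpha x_1-\mu_2a'(x_1)=\beta,\qquad\mu_1-\mu_2\le2c\,a(x_1).$$
Since $|a'(x_1)|\le|x_1|/2$ and $0\le\mu_2\le\alpha$, the second equality implies $|x_1|\le2\beta$. Hence
$$\mu_2\ge\tfrac12-c\,\varepsilon(2\beta)^{2j}\ge\tfrac14\quad\text{whenever}\quad\beta\le\tfrac12(4c\varepsilon)^{-1/(2j)}.$$
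The mean dual error is therefore at least $c^{-1/(2j)}/C$, where $j$ is arbitrary.

The last example shows that the mean cannot be replaced by the root mean square, even under the assumptions of Theorem 4.1.

**Example 5.4** Let $n=1$, $l=0$, $m=2$, $B=[-2,2]$, $V=[-1,1]$, $p=q=2$, $f(x)=-x^2/2$, and $g(x)=(x-1,\,-2x-2)$. For $v<0$ we have $\bar x(v)=-1$. For large $c$, the minima of the penalty function over $[1,2]$ and $[-2,-1]$ are, respectively,
$$-\frac12-v-\frac{(1+v)^2}{4c-2}\qquad\text{and}\qquad-\frac12+v-\frac{(1-v)^2}{16c-2}.$$
On $[-1,1]$ the function is strictly concave. If $-1/(16c)<v<0$ and $c$ is large, the first value is the smaller one, so $x_c(v)\ge1$. The error is thus at least $2$ on a set of measure $1/(16c)$. Consequently, the integral of any power $s\ge1$ of the error is of order $1/c$, and not $1/c^s$.

## 6 Conclusions

For a twice continuously differentiable objective function, and after averaging over its linear term, an error bound for the constraints is enough to estimate the distance between global solutions of the penalty subproblem and of the original problem. The guaranteed rate is governed by the smoothness of the constraints. For the quadratic penalty and a Lipschitzian error bound, it is $O(c^{-1+1/k})$ for $C^k$ constraints with $k\ge2$, and $O(1/c)$ for analytic ones. These exponents are sharp. When the feasible set is interior to $B$ and satisfies LICQ everywhere, the rate $O(1/c)$ holds for $C^2$ data and extends to the multiplier estimates.

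Several questions remain open. Our constants in Theorem 3.1(b) and (c) are not explicit, and we do not know how the best constants depend on the dimension. The lower bound (5.2) matches the upper bound only up to a logarithmic factor, and it does not cover $p=\infty$ or noninteger $1/\gamma$. Finally, the proofs rely on global minimization over $B$, which makes the optimal value functions convex. It would be useful to have estimates in the mean for the stationary points computed by local methods.
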